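\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\eld}{\mathfrak{e}}
\newcommand{\starn}{\mathfrak{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\ytil}{\widetilde{y}}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\kl}{\mathrm{kl}}

\title{Exponential Label Savings in Adversarial Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
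We study prediction with expert advice when the data are chosen by an adversary and labels are seen only on request. We show that the classical full-information guarantees can be kept with polylogarithmically many requests in $T$ rounds, on every sequence. For $K$ binary experts with eluder dimension $\eld<K$, our algorithm makes $(1+\eps)L^\star+O(\log(K)/\eps)$ mistakes, where $L^\star$ is the loss of the best expert, and requests $O((\eld+\eps^{-2})\log(K\log T)\log T)$ labels. If the learner may abstain, or if the loss is strongly convex, a similar number of labels gives regret that does not depend on $T$. Exponential savings of this kind were known for noisy labels only under statistical assumptions. We prove lower bounds showing that, at high confidence and for long horizons, our label complexities for classification and for abstention are optimal up to universal constants for every finite class of experts. The results extend to VC classes when the instances are random and the labels remain adversarial. All upper bounds come from one observation: the negative variance term in a regret bound can be computed without labels, and it can pay for lowering the sampling rate of each expert separately.
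\end{abstract}

\section{Introduction}

In the selective sampling protocol, a learner competes with a set $\F$ of $K\ge2$ experts, each of which is a function from an instance space $\mathcal X$ to $\{0,1\}$. In round $t=1,2,\ldots$ the environment picks an instance $x_t$ and a label $y_t\in\{0,1\}$, and reveals $x_t$. The learner makes a possibly randomized prediction and then draws a Bernoulli variable $o_t$ with a parameter $q_t$ of its choice. It sees $y_t$ only if $o_t=1$, but it is charged for its prediction in either case. The environment may use everything that happened in earlier rounds, including the learner's random choices. We write
\[
L_T(f)=\sumT|f(x_t)-y_t|,\qquad L_T^\star=\min_{f\in\F}L_T(f),\qquad N_T=\sumT o_t .
\]
The goal is to perform almost as well as the best expert while keeping the number of requests $N_T$ small.

Two guarantees are standard when all labels are seen. First, the number of mistakes $M_T$ of the randomized Weighted Majority algorithm \citep{LW94} satisfies
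\begin{equation}\label{eq:wm}
M_T\le(1+\eps)L_T^\star+O\Big(\frac{\log K}{\eps}\Big).
\end{equation}
Second, the regret $\regret_T$, which is the total loss of the learner minus that of the best expert, can be kept at
\begin{equation}\label{eq:const}
\regret_T=O(\log K)
\end{equation}
if the loss is strongly convex \citep{Vovk90}, or if the learner may abstain at a fixed cost below $\frac12$ \citep{NZ20}.

How many labels do \eqref{eq:wm} and \eqref{eq:const} require? For i.i.d.\ data, active learning reaches the corresponding statistical guarantees with exponentially fewer labels than passive learning \citep{BBL06,PZ21,Hanneke25}. These methods discard an expert once it has proved to be bad. This is unsafe against an adversary, who can make the discarded expert the best one, and the known adversarial results are much weaker. The bounds of \citet{CLS05} for a budget of $N$ labels are at least of order $T/N$, whatever the value of $L_T^\star$. \citet{HZC22} keep \eqref{eq:const} in expectation with
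\begin{equation}\label{eq:oldrule}
q_t\asymp\min\Big\{1,\;\log(K)\Big/\sqrt{\min_{f\in\F}V_t(f)}\Big\},\qquad V_t(f)=\sum_{s=1}^t(\yhat_s-f(x_s))^2,
\end{equation}
where $\yhat_s$ is the learner's prediction and $V_t(f)$ is called the variance. This rule always requests $\Omega(\sqrt T)$ labels, and it requests all of them if the learner stays close to one expert.

We show that exponential savings need no assumption on the data. Our bounds depend on the \emph{eluder dimension} $\eld$ of $\F$. This is the largest $n$ for which there are $x^1,\ldots,x^n\in\mathcal X$ and $f_0,f_1,\ldots,f_n\in\F$ with
\begin{equation}\label{eq:eluder}
f_j(x^j)\neq f_0(x^j)\quad\text{and}\quad f_j(x^i)=f_0(x^i)\ \text{ for all }i<j,\qquad j=1,\ldots,n .
\end{equation}
It is at most $K-1$, and it can be much smaller. For example, the $2^n$ parities on $n$ bits have $\eld=n$.

Our starting point is the regret-variance trade-off of \citet{HZC22}. With all labels and strongly convex losses, it bounds the regret against each expert $f$ by
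\begin{equation}\label{eq:tradeoff}
O(\log K)-c\,V_T(f)
\end{equation}
for a constant $c>0$. The quantity $V_T(f)$ involves no labels. A learner that maintains \eqref{eq:tradeoff} and has disagreed with $f$ in $n$ rounds therefore knows that it leads $f$ by an amount of order $n$, whatever the unseen labels were. If $f$ suddenly becomes good, the learner has order $n$ further disagreements in which to notice. This suggests sampling those rounds at rate about $1/n$, and these rates sum to $\log T$. Our main technical result, Lemma~\ref{lem:main}, shows that the negative term does survive at such sampling rates. Here is a typical consequence.

\begin{example}
Suppose that abstaining costs $0.49$. There is an algorithm that, against every adversary and with probability at least $0.99$, satisfies for all $T\ge3$
\[
\regret_T=O(\log K)\qquad\text{and}\qquad N_T=O\big(\eld\log(K\log T)\log T\big).
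\]
\end{example}

\begin{remark}
This does not contradict the lower bound of order $T\sqrt{\log(K)/N}$ of \citet{CLS05}. In their construction the labels are nearly fair coin tosses. On such labels abstention beats every expert, and the slack $\eps L_T^\star$ in \eqref{eq:wm} is of order $\eps T$.
\end{remark}

Together with our lower bounds, we obtain the exact order of the label complexity at high confidence.

\begin{proposition}[Informal]\label{prop:informal}
Fix any finite class $\F$, let $T$ be large, and allow failure probability $\delta\le1/(K\log T)$. The worst-case number of labels needed for \eqref{eq:wm}, and for \eqref{eq:const} with abstention cost $\frac12-h$, both with $\log(K/\delta)$ in place of $\log K$, is respectively
\[
\Theta\Big(\Big(\eld+\frac1{\eps^2}\Big)\log\frac1\delta\,\log T\Big)\qquad\text{and}\qquad\Theta\Big(\frac{\eld}{h^2}\log\frac1\delta\,\log T\Big).
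\]
\end{proposition}

\paragraph{Contributions and Outline.}
Section~\ref{sec:alg} presents the algorithm behind all our upper bounds. It takes $O(K)$ time per round and needs neither $T$ nor $\eld$ as input.

In Section~\ref{sec:sc} we apply it to strongly convex losses. We obtain \eqref{eq:tradeoff} with high probability and remove the square root from \eqref{eq:oldrule}. For binary or well-separated experts we obtain a polylogarithmic bound on $N_T$. Section~\ref{sec:abst} treats online learning with abstention.

In Section~\ref{sec:class} we consider classification without abstention and prove \eqref{eq:wm}. Here the eluder dimension and the accuracy enter the label complexity additively. This requires a second copy of the algorithm, which learns to recognize the noisy rounds.

Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:ext} extends the upper bounds to VC classes. All proofs are in the Appendix. We have not tried to optimize constants.

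\paragraph{Notation.}
The symbols $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide universal constants in all formal statements. Logarithms are natural unless a base is given. We assume $T\ge3$ and $\delta\in(0,\frac12]$, and set
\[
\Lambda=\log\big(K\log(T)/\delta\big).
\]
We write $\kl(p,p')$ for the relative entropy between Bernoulli distributions. Most label bounds are stated for $Q_T=\sumT q_t$ and hold surely. They transfer to $N_T$, because $\E N_T=\E Q_T$ and, by Lemma~\ref{lem:conc}, $N_T\le2Q_T+\log(1/\delta)$ for all $T$ with probability at least $1-\delta$.

\section{Related work}

\paragraph{Adversarial labels.}
Label efficient prediction goes back to \citet{HP97}. \citet{CLS05} found its minimax regret and proved a small-loss bound of order $\sqrt{TL_T^\star\log(K)/N}+T\log(K)/N$, up to logarithms. \citet{CGZ06}, \citet{HZC22} and \citet{CHE23} retain full-information guarantees with adaptive sampling rules. Their savings depend on the sequence, and they give no sublinear bound on $N_T$ that holds for all sequences. To our knowledge, no earlier algorithm attains \eqref{eq:wm} or \eqref{eq:const} with polylogarithmically many labels on every sequence.

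\paragraph{Stochastic labels.}
For i.i.d.\ data, label complexity is governed by the disagreement coefficient \citep{Hanneke07} and the star number \citep{HY15}. Two results in this setting are closest to ours. \citet{PZ21} showed that abstention gives exponential savings under arbitrary i.i.d.\ noise; see also \citet{ZN22}. \citet{Hanneke25} removed the star number from the leading term of the agnostic label complexity by isolating the regions of high noise and sampling them more often. Sections~\ref{sec:abst} and~\ref{sec:class} are adversarial counterparts of these two theorems, and the treatment of noisy rounds in Section~\ref{sec:class} is inspired by the second. \citet{DGS12} and \citet{SSSW23} allow adversarial instances but require a well-specified model for the labels. The latter work bounds the number of requests through an eluder dimension. This notion is due to \citet{RV13}, and the combinatorial version \eqref{eq:eluder} is studied by \citet{LKFS22} and \citet{Hanneke24}.

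\paragraph{Negative terms and sampling.}
\citet{HZC22} used the negative term in \eqref{eq:tradeoff} to absorb martingale fluctuations, to lower the sampling rate, and to restart an algorithm at no cost. We combine these three uses and apply them to each expert separately. Monitoring a bad action at a decreasing rate also appears in best-of-both-worlds bandit algorithms \citep{BS12,AC16}, where the savings are obtained on stochastic data. Our weight update is a Prod update with one learning rate per expert \citep{GSE14}. Our sampling rule resembles online sensitivity sampling \citep{CMP16,KSWY21}.

\section{Our Algorithm}\label{sec:alg}

\subsection{A Regret-Variance Trade-Off with Few Labels}

We describe the algorithm for an abstract problem with a finite index set $\mathcal I$ of size $I$. In round $t$ the algorithm outputs a distribution $p_t$ on $\mathcal I$. Then three numbers $z_t(i),a_t(i),b_t(i)$ are fixed for each index. The algorithm is told $a_t$ and $b_t$, draws $o_t$, and sees $z_t$ only if $o_t=1$. In the applications, $z_t(i)$ is an instantaneous regret and $a_t(i)$ is the corresponding increment of the variance. We require that, for a parameter $\eta\in(0,1]$,
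\begin{align}
&0\le a_t(i)\le b_t(i)\le1\quad\text{and}\quad z_t(i)^2\le a_t(i)b_t(i)\qquad\text{for all }i,\label{eq:range}\\
&\sum_{i\in\mathcal I}p_t(i)\big(z_t(i)+\eta a_t(i)\big)\le0.\label{eq:blackwell}
\end{align}
Inequality \eqref{eq:blackwell} is the condition of \citet{Blackwell56} with a margin. Except in Section~\ref{sec:sc} we take $b_t=a_t$, and then \eqref{eq:range} says that $|z_t(i)|\le a_t(i)\le 1$.

Each index passes through levels $k=0,1,2,\ldots$ with parameters
\[
\pi_k=\frac1{I(k+1)(k+2)},\qquad c_k=\log\frac1{\delta\pi_k^2},\qquad\lambda_k=\frac{\eta}{32\cdot2^k},\qquad n_k=\frac{256\cdot2^kc_{k+1}}{\eta^2}.
\]
An index leaves level $k$ once it has accumulated variance $n_k$ there. Its weight is then reset, and its learning rate and sampling rate are halved. We denote by $k_t(i)$ the level of $i$ at the start of round $t$.

\begin{algorithm}[t]
\caption{Selective sampling with a separate restart schedule for each index}\label{alg:main}
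\begin{algorithmic}
\State \textbf{Input} $\eta\in(0,1]$ and $\delta$
\State \textbf{Initialize} $k(i)=0$, $W(i)=\pi_0$ and $A(i)=0$ for all $i\in\mathcal I$
\For{$t=1,2,\ldots$}
\State Output $p_t(i)\propto2^{-k(i)}W(i)$ and receive $a_t,b_t$
\State Set $q_t=\max_i2^{-k(i)}b_t(i)$ and draw $o_t\sim\mathrm{Bernoulli}(q_t)$
\If{$o_t=1$}
\State Receive $z_t$ and multiply each $W(i)$ by $1+\lambda_{k(i)}\big(z_t(i)+\eta a_t(i)\big)/q_t$
\EndIf
\For{$i\in\mathcal I$}
\State Add $a_t(i)$ to $A(i)$
\State If $A(i)\ge n_{k(i)}$, increase $k(i)$ by one, then set $W(i)=\pi_{k(i)}$ and $A(i)=0$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:main}
Suppose that \eqref{eq:range} and \eqref{eq:blackwell} hold in every round. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies, for all $i\in\mathcal I$ and all $T$,
\[
\sumT z_t(i)\le\frac{64\log(2I/\delta)}{\eta}-\frac\eta2\sumT a_t(i).
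\]
The same holds if $q_t$ is replaced by any larger probability chosen before $o_t$ is drawn.
\end{lemma}

\subsection{Counting the Requests}

Given $T$, let
\[
\kappa=\lfloor\log_2T\rfloor\qquad\text{and}\qquad\beta=2^{-\kappa}n_\kappa=O\big(\eta^{-2}\log(I\log(T)/\delta)\big).
\]
A single index is responsible for $O(\beta\log T)$ requests. For binary experts, the requests made for different indices overlap. In this case the variance will have the form
\begin{equation}\label{eq:form}
a_t(f)=\omega_t\,|f(x_t)-m_t|+\alpha(1-\omega_t),\qquad\omega_t,m_t\in[0,1],\quad\alpha\in(0,1].
\end{equation}

\begin{lemma}\label{lem:count}
The following statements hold surely.
\begin{enumerate}
\item[(a)] For all $t\le T$ and all $i$ we have $k_t(i)\le\kappa$. If $k_t(i)\le k\le\kappa$, then $\sum_{s\le t}a_s(i)\le3n_k\le3\beta2^k$.
\item[(b)] For every $i$ we have $\sumT2^{-k_t(i)}a_t(i)\le3\beta(\kappa+1)$.
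\item[(c)] If $\F\subseteq\mathcal I$ and \eqref{eq:form} holds for all $f\in\F$ and all $t$, then
\[
\sumT\max_{f\in\F}2^{-k_t(f)}a_t(f)\le27\,\eld\,\beta(\kappa+1).
\]
\end{enumerate}
\end{lemma}

\section{Strongly Convex Losses}\label{sec:sc}

In this section only, the experts may take values in $[0,1]$. Instead of a label, the environment picks a loss $\ell_t$ that is $1$-Lipschitz and $\mu$-strongly convex on $[0,1]$, which forces $\mu\le2$. A request reveals $\ell_t$. We run Algorithm~\ref{alg:main} with $\mathcal I=\F$ and $\eta=\mu/4$, and predict $\yhat_t=\sum_fp_t(f)f(x_t)$. With the convention $0/0=0$, the feedback is
\begin{gather*}
z_t(f)=\ell_t(\yhat_t)-\ell_t(f(x_t)),\qquad a_t(f)=\sum_{g\in\F}p_t(g)\big(f(x_t)-g(x_t)\big)^2,\\
b_t(f)=\max\Big\{a_t(f),\ \frac{(\yhat_t-f(x_t))^2}{a_t(f)}\Big\}.
\end{gather*}

\begin{theorem}\label{th:sc}
With probability at least $1-\delta$, for all $f\in\F$ and all $T$,
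\[
\sumT\big(\ell_t(\yhat_t)-\ell_t(f(x_t))\big)\le\frac{256\log(2K/\delta)}{\mu}-\frac\mu8V_T(f).
\]
Moreover, the following bounds hold surely.
\begin{enumerate}
\item[(a)] For arbitrary experts and $t\le T$, we have $q_t=O\big(\Lambda/(\mu^2\min_fV_t(f))\big)$.
\item[(b)] If in each round any two expert predictions are equal or at least $\gamma\in(0,1]$ apart, then $Q_T=O\big(K\Lambda\log(T)/(\mu\gamma)^2\big)$.
\item[(c)] If the experts are binary, then $Q_T=O\big(\eld\,\Lambda\log(T)/\mu^2\big)$.
\end{enumerate}
\end{theorem}

Part (a) should be compared with \eqref{eq:oldrule}. When the smallest variance grows linearly, the number of requests drops from order $\sqrt T$ to order $\Lambda\log T$. Parts (b) and (c) need no condition on the variance, and the algorithm does not need to know $\gamma$.

\section{Online Learning with Abstention}\label{sec:abst}

We return to binary experts. The learner may now abstain at cost $\frac12-h$, where $h\in(0,\frac12]$, and $\regret_T$ is its total realized loss minus $L_T^\star$. Given $p_t$, define
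\begin{equation}\label{eq:vote}
\yhat_t=\sum_{f\in\F}p_t(f)f(x_t),\qquad\ytil_t=\id\big[\yhat_t\ge\tfrac12\big],\qquad\nu_t=\min\{\yhat_t,1-\yhat_t\}.
\end{equation}
Following \citet{NZ20}, we abstain with probability $2\nu_t$ and otherwise predict $\ytil_t$. The expected loss of this rule is $\bar\ell_t=|\yhat_t-y_t|-2h\nu_t$. The weights come from Algorithm~\ref{alg:main} with $\mathcal I=\F$, $\eta=h/2$, confidence parameter $\delta/2$, and
\[
z_t(f)=\tfrac12\big(\bar\ell_t-|f(x_t)-y_t|\big),\qquad a_t(f)=b_t(f)=|f(x_t)-\yhat_t|.
\]

\begin{theorem}\label{th:abst}
With probability at least $1-\delta$, for all $T$,
\[
\regret_T\le\frac{260\log(4K/\delta)}{h}.
\]
Moreover, $Q_T=O\big(\eld\,\Lambda\log(T)/h^2\big)$ surely.
\end{theorem}

Up to a constant, this is the high-probability regret bound that \citet{HZC22} proved with all $T$ labels.

\section{Online Classification}\label{sec:class}

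We now remove the option to abstain and aim at \eqref{eq:wm}. Comparing two experts to relative accuracy $\eps$ costs about $\eps^{-2}$ labels, so one might expect a label complexity of order $\eld/\eps^2$. However, an accurate comparison is needed only on rounds where the labels are noisy, and the number of such rounds is limited by $L_T^\star$.

We exploit this with two copies of Algorithm~\ref{alg:main}. The \emph{forecaster} works at accuracy of order $\eps$ but gives round $t$ only a weight $u_t\in[0,1]$. The \emph{monitor} works at constant accuracy and chooses $u_t$. It ensures that no expert beats the forecaster's majority vote by much on the remaining weight $1-u_t$. It also has one extra index, denoted by $0$, which ensures that the vote is often wrong where $u_t$ is large.

Let $\alpha=\eps/50$, and run both copies with confidence parameter $\delta/3$. The forecaster has index set $\F$, parameter $\eta=\alpha/2$ and weights $p_t$. The monitor has index set $\F\cup\{0\}$, parameter $\eta=1/8$ and weights $p'_t$. Define $\yhat_t$ and $\ytil_t$ by \eqref{eq:vote}, and let
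\[
r_t=\sum_{f\in\F}p_t'(f)\,|f(x_t)-\ytil_t|,\qquad u_t=\frac{r_t}{r_t+p_t'(0)}.
\]
With probability $u_t$ we predict a Bernoulli variable with mean $\yhat_t$, and otherwise we predict $\ytil_t$. The forecaster receives
\[
z_t(f)=\frac{u_t}2\big(|\yhat_t-y_t|-|f(x_t)-y_t|-\alpha\big),\qquad a_t(f)=u_t .
\]
Writing $e_t=|\ytil_t-y_t|$, the monitor receives
\begin{align*}
z'_t(f)&=(1-u_t)\,|f(x_t)-\ytil_t|\,\big(e_t-\tfrac12\big)-\alpha u_t,& a'_t(f)&=(1-u_t)\,|f(x_t)-\ytil_t|+\alpha u_t,\\
z'_t(0)&=u_t\big(\tfrac14-e_t\big),& a_t'(0)&=u_t .
\end{align*}
We set $b_t=a_t$ and $b_t'=a_t'$. The copies share one variable $o_t$, whose parameter $q_t$ is the larger of their two sampling probabilities.

\begin{theorem}\label{th:class}
Let $\eps\in(0,1]$. With probability at least $1-\delta$, for all $T$,
\[
M_T\le(1+\eps)L_T^\star+O\Big(\frac{\log(K/\delta)}{\eps}\Big).
\]
Moreover, $Q_T=O\big((\eld+\eps^{-2})\,\Lambda\log T\big)$ surely.
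\end{theorem}

To compare with label efficient prediction, take a budget $N$ that exceeds a large enough multiple of $\eld\Lambda\log T$, and choose $\eps^2$ of order $\Lambda\log(T)/N$. Whenever $L_T^\star\log T\ge N$, the regret is
\[
O\Big(L_T^\star\sqrt{\Lambda\log(T)/N}\Big).
\]
Up to logarithms, the horizon in the minimax rate $T\sqrt{\log(K)/N}$ is thus replaced entirely by the loss of the best expert. The small-loss bound of \citet{CLS05} replaces it only by $\sqrt{TL_T^\star}$.

\section{Lower Bounds}\label{sec:lower}

Our lower bounds hold for every class and already for sequences that are fixed in advance. Let $d$ be the Littlestone dimension of $\F$ \citep{Littlestone88}. This is the largest depth of a complete binary tree of instances in which every root-to-leaf path is realized by some $f\in\F$.

\begin{theorem}\label{th:lower}
Let $R\ge1$ and $\delta\le1/144$.
\begin{enumerate}
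\item[(a)] Let $h\le1/8$, $n_\circ=\lceil16R\log(1/\delta)/h^2\rceil$ and $T\ge(4^{\eld}n_\circ)^2$. Suppose that a learner with abstention cost $\frac12-h$ has $\regret_T\le R$ with probability at least $1-\delta$ on every sequence of length $T$. Then on some sequence
\[
\E N_T=\Omega\Big(\frac{\eld}{h^2}\log\frac1\delta\,\log T\Big).
\]
\item[(b)] Let $\eps\le1/512$, $n_\circ=\lceil16R\log(1/\delta)/\eps^2\rceil$ and $T\ge(4^{\eld}n_\circ)^2$. Suppose that a learner has $M_T\le(1+\eps)L_T^\star+R$ with probability at least $1-\delta$ on every sequence of length $T$. Then on some sequence
\[
\E N_T=\Omega\Big(\Big(\eld\log\frac1\delta+\frac{d+\log(1/\delta)}{\eps^2}\Big)\log T\Big).
\]
\end{enumerate}
Under the weaker condition $T\ge((2\eld+1)n_\circ)^2$, both bounds hold with $\eld$ replaced by $\eld/\log(2\eld+1)$.
\end{theorem}

If $\delta\le1/(K\log T)$, then $\Lambda\le2\log(1/\delta)$, and Theorem~\ref{th:lower} matches Theorems~\ref{th:abst} and~\ref{th:class} up to universal constants. This is the formal version of Proposition~\ref{prop:informal}. It covers, for example, $\delta=1/T$ and all large $T$, and in that case allowing $R=T^{1/3}$ does not reduce the order of the label complexity.

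At constant confidence a gap remains. It is a factor $O(\log(K\log T))$ in the terms involving $\eld$. In the term involving $\eps^{-2}$ it is only $O(\log(\eld+1)+\log\log T)$, because $K\le(\eld+1)^d$ (Lemma~\ref{lem:size}).

\section{Further Extensions}\label{sec:ext}

Infinite classes have infinite eluder dimension. They can still be handled if the instances are random, even when the labels remain adversarial. Suppose that each $x_t$ is drawn from an unknown distribution $P$, independently of the past, and that the environment then chooses $y_t$ arbitrarily. Let $\F$ have VC dimension $v\ge1$. We make the usual measurability assumptions.

For $S\subseteq\F$, let $\mathrm{DIS}(S)$ be the set of instances on which two members of $S$ disagree. The disagreement coefficient is
\[
\theta=\max\Big\{1,\ \sup_{f\in\F,\ r\ge1/T}\frac1r\,P\big(\mathrm{DIS}(\{g\in\F:P(g\ne f)\le r\})\big)\Big\}.
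\]
The star number $\starn$ is defined like $\eld$, with ``for all $i<j$'' in \eqref{eq:eluder} replaced by ``for all $i\ne j$''. For thresholds on the line, both $\theta$ and $\starn$ are at most $2$.

\begin{theorem}\label{th:vc}
Fix $T$ and $\delta$, and let $\Lambda'=v\log T+\log(1/\delta)$. There are algorithms, which do not know $P$, that satisfy the following with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] With abstention cost $\frac12-h$,
\[
\regret_T=O\Big(\frac{\Lambda'\log T}{h}\Big)\qquad\text{and}\qquad N_T=O\Big(\frac{\theta\,\Lambda'\log^3T}{h^2}\Big).
\]
\item[(b)] Without abstention,
\[
M_T\le(1+\eps)L_T^\star+O\Big(\frac{\Lambda'\log T}{\eps}\Big)\quad\text{and}\quad N_T=O\Big(\Big(\min\Big\{\starn,\frac\theta\eps\Big\}+\frac1{\eps^2}\Big)\Lambda'\log^3T\Big).
\]
\end{enumerate}
\end{theorem}

Up to logarithms, the label complexities are $v\theta/h^2$ and at most $v\starn+v/\eps^2$. These have the same form as the i.i.d.\ bounds of \citet{PZ21} and \citet{Hanneke25}, where $\eps$ corresponds to the ratio of the target excess risk to the best risk in the class. Here the labels need not follow any distribution.

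\appendix

\section{Details of Section~\ref{sec:alg} (Our Algorithm)}

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. It has the following standard consequences.

\begin{lemma}\label{lem:conc}
Let $\xi_t\in[0,1]$ be an adapted sequence with conditional means $\bar\xi_t$ and conditional variances $\sigma_t^2$, and let $\alpha\in(0,1]$. Each of the following holds for all $T$ with probability at least $1-\delta$:
\begin{align}
\sumT\xi_t&\le\sumT\bar\xi_t+\alpha\sumT\sigma_t^2+\frac{\log(1/\delta)}\alpha\le(1+\alpha)\sumT\bar\xi_t+\frac{\log(1/\delta)}\alpha,\label{eq:up}\\
\sumT\bar\xi_t&\le2\sumT\xi_t+2\log(1/\delta).\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ for $x\le1$, the conditional mean of $\exp(\alpha(\xi_t-\bar\xi_t)-\alpha^2\sigma_t^2)$ is at most $1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, so is that of $\exp(\bar\xi_t/2-\xi_t)$. Apply Ville's inequality to the two products, and note that $\sigma_t^2\le\bar\xi_t$.
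\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $X_t(i)=o_t(z_t(i)+\eta a_t(i))/q_t$. If $b_t(i)=0$, then $z_t(i)=a_t(i)=0$ and we set $X_t(i)=0$. Let $\E_t$ be the expectation conditional on everything that precedes the draw of $o_t$, including $z_t$. By \eqref{eq:range}, we have $|z_t(i)+\eta a_t(i)|\le2\sqrt{a_t(i)b_t(i)}\le2b_t(i)$. For $k=k_t(i)$ we also have $q_t\ge2^{-k}b_t(i)$. Hence
\begin{equation}\label{eq:moments}
|\lambda_kX_t(i)|\le\frac1{16},\qquad\E_tX_t(i)=z_t(i)+\eta a_t(i),\qquad2\lambda_k\E_t\big[X_t(i)^2\big]\le\frac\eta4a_t(i).
\end{equation}

\emph{The weights are bounded.} For each pair $(i,k)$ define
\[
W_T(i,k)=\pi_k\prod_{t\le T:\ k_t(i)=k}\big(1+\lambda_kX_t(i)\big)>0 .
\]
The algorithm uses $p_t(i)\propto\lambda_{k_t(i)}W_{t-1}(i,k_t(i))$. In round $t$, the sum of all these weights therefore changes by a positive multiple of $\sum_ip_t(i)X_t(i)$, which is at most zero by \eqref{eq:blackwell}. The initial sum is $I\sum_k\pi_k=1$. Thus $W_T(i,k)\le1$ for all $i$, $k$ and $T$.

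\emph{One level.} For $x\ge-\frac12$ we have $1/(1+x)\le1-x+2x^2$. By \eqref{eq:moments}, for $k=k_t(i)$,
\[
\E_t\frac1{1+\lambda_kX_t(i)}\le1-\lambda_k\Big(z_t(i)+\frac{3\eta}4a_t(i)\Big)\le\exp\Big(-\lambda_k\Big(z_t(i)+\frac{3\eta}4a_t(i)\Big)\Big).
\]
It follows that
\[
\frac{\pi_k}{W_T(i,k)}\exp\Big(\lambda_k\sum_{t\le T:\ k_t(i)=k}\Big(z_t(i)+\frac{3\eta}4a_t(i)\Big)\Big)
\]
is a nonnegative supermartingale started at $1$. Apply Ville's inequality with failure probability $\delta\pi_k$, take a union bound over $(i,k)$, and use $W_T(i,k)\le1$. With probability at least $1-\delta$, for all $i$, $k$ and $T$,
\begin{equation}\label{eq:level}
\sum_{t\le T:\ k_t(i)=k}\Big(z_t(i)+\frac{3\eta}4a_t(i)\Big)\le\frac{c_k}{\lambda_k}.
\end{equation}

\emph{Each level pays for the next one.} The parameters satisfy $c_{k+1}/\lambda_{k+1}=\eta n_k/4$. Index $i$ has accumulated variance at least $n_k$ at every level $k<k_T(i)$. Summing \eqref{eq:level} over $k\le k_T(i)$ gives
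\[
\sumT\Big(z_t(i)+\frac{3\eta}4a_t(i)\Big)\le\frac{c_0}{\lambda_0}+\frac\eta4\sum_{k<k_T(i)}n_k\le\frac{c_0}{\lambda_0}+\frac\eta4\sumT a_t(i).
\]
Finally, $c_0/\lambda_0=32\log(4I^2/\delta)/\eta\le64\log(2I/\delta)/\eta$. Only the lower bound on $q_t$ was used, so a larger $q_t$ is also allowed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
(a) Reaching level $k\ge1$ takes at least $n_{k-1}\ge2^k$ rounds, so $k_t(i)\le\kappa$. An index accumulates variance at most $n_j+1$ at level $j$. Since $n_{j+1}\ge2n_j$ and $n_k\ge k+1$, we have $\sum_{j\le k}(n_j+1)\le3n_k$. Since $2^{-k}n_k$ increases with $k$, we have $n_k\le\beta2^k$.

(b) By (a), the rounds spent at any one level contribute at most $3\beta$, and there are at most $\kappa+1$ levels.

(c) Fix $k\le\kappa$. The sets $S_{t,k}=\{f\in\F:k_t(f)\le k\}$ decrease with $t$. Let $\tau$ be the last round $t\le T$ with $S_{t,k}\neq\emptyset$, and pick $f^\circ\in S_{\tau,k}$. Then $f^\circ\in S_{t,k}$ for all $t\le\tau$. By \eqref{eq:form}, the triangle inequality and (a),
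\begin{equation}\label{eq:close}
\sum_{s\le t}\omega_s|f(x_s)-g(x_s)|\le\sum_{s\le t}\big(a_s(f)+a_s(g)\big)\le6n_k\qquad\text{for all }f,g\in S_{t,k}.
\end{equation}
Let $D_k$ be the set of rounds $t\le\tau$ in which two members of $S_{t,k}$ disagree on $x_t$. We have $a_t(f)\le a_t(f^\circ)+\omega_t|f(x_t)-f^\circ(x_t)|$, and so
\[
\sum_{t\le\tau}\max_{f\in S_{t,k}}a_t(f)\le3n_k+\sum_{t\in D_k}\omega_t .
\]
Multiplying by $2^{-k}$ and summing over $k$ yields
\begin{equation}\label{eq:reduce}
\sumT\max_{f\in\F}2^{-k_t(f)}a_t(f)\le3\beta(\kappa+1)+\sum_{k=0}^\kappa2^{-k}\sum_{t\in D_k}\omega_t .
\end{equation}

We bound the inner sum by an auxiliary random experiment, with the run of the algorithm held fixed. For $t\in D_k$ choose $g_t\in S_{t,k}$ with $g_t(x_t)\neq f^\circ(x_t)$. Mark each round $s$ independently with probability $\omega_s/(12n_k)$. Call $t\in D_k$ \emph{good} if it is marked and $g_t$ agrees with $f^\circ$ on all earlier marked rounds. By \eqref{eq:close} and a union bound, $t$ is good with probability at least $\omega_t/(24n_k)$. The instances of the good rounds satisfy \eqref{eq:eluder} with $f_0=f^\circ$ and the functions $g_t$, so there are at most $\eld$ good rounds. Taking expectations gives $\sum_{t\in D_k}\omega_t\le24\,\eld\,n_k$. Substituting this into \eqref{eq:reduce} and using $\eld\ge1$ proves the claim.
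\end{proof}

\section{Details of Section~\ref{sec:sc} (Strongly Convex Losses)}

\begin{proof}[Proof of Theorem~\ref{th:sc}]
Let $\Delta_t(f)=\yhat_t-f(x_t)$ and $s_t^2=\sum_fp_t(f)\Delta_t(f)^2$. Then $a_t(f)=\Delta_t(f)^2+s_t^2$ and $a_t(f)\le1$, so $a_t(f)\le b_t(f)\le1$. The Lipschitz condition gives $z_t(f)^2\le\Delta_t(f)^2\le a_t(f)b_t(f)$, which verifies \eqref{eq:range}. Strong convexity gives $\sum_fp_t(f)z_t(f)\le-\frac\mu2s_t^2$, while $\sum_fp_t(f)a_t(f)=2s_t^2$. Thus \eqref{eq:blackwell} holds with $\eta=\mu/4$. The regret bound follows from Lemma~\ref{lem:main} and $a_t(f)\ge\Delta_t(f)^2$.

For the label bounds, note that $\beta=O(\Lambda/\mu^2)$.

(a) Let $f$ be an expert with the lowest level $k$ in round $t$. Then $q_t\le2^{-k}$, and Lemma~\ref{lem:count}(a) gives $V_t(f)\le3\beta2^k$. Hence $q_t\le3\beta/\min_gV_t(g)$.

(b) By the separation assumption, $|\Delta_t(f)|\le\sum_gp_t(g)|f(x_t)-g(x_t)|\le a_t(f)/\gamma$. Hence $b_t(f)\le a_t(f)/\gamma^2$. Bound the maximum in the definition of $q_t$ by a sum and apply Lemma~\ref{lem:count}(b).

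(c) For binary experts, $a_t(f)=b_t(f)=|f(x_t)-\yhat_t|$. This is \eqref{eq:form} with $\omega_t=1$ and $m_t=\yhat_t$, so Lemma~\ref{lem:count}(c) applies.
\end{proof}

\section{Details of Section~\ref{sec:abst} (Online Learning with Abstention)}

Because $y_t$ and the expert predictions are binary, we have
\begin{equation}\label{eq:linear}
\sum_{f\in\F}p_t(f)\,|f(x_t)-y_t|=|\yhat_t-y_t|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:abst}]
Since $\nu_t\le a_t(f)$, we have $|z_t(f)|\le\frac12(a_t(f)+2h\nu_t)\le a_t(f)$. By \eqref{eq:linear}, $\sum_fp_t(f)z_t(f)=-h\nu_t$. Also, $\sum_fp_t(f)a_t(f)=2\nu_t(1-\nu_t)\le2\nu_t$. Thus \eqref{eq:range} and \eqref{eq:blackwell} hold with $\eta=h/2$. By Lemma~\ref{lem:main}, with probability at least $1-\delta/2$, for all $f$ and $T$,
\[
\sumT\bar\ell_t-L_T(f)\le\frac{256\log(4K/\delta)}h-\frac h2\sumT\nu_t .
\]
The realized loss in round $t$ lies in $[0,1]$ and equals $|\ytil_t-y_t|$ with probability at least $1-2\nu_t$. Its conditional variance is therefore at most $2\nu_t$. By \eqref{eq:up} with $\alpha=h/4$, with probability at least $1-\delta/2$, the total realized loss exceeds $\sumT\bar\ell_t$ by at most
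\[
\frac h2\sumT\nu_t+\frac{4\log(2/\delta)}h
\]
for all $T$. Adding the two inequalities proves the regret bound. The bound on $Q_T$ is Lemma~\ref{lem:count}(c) with $\omega_t=1$ and $m_t=\yhat_t$.
\end{proof}

\section{Details of Section~\ref{sec:class} (Online Classification)}

\begin{proof}[Proof of Theorem~\ref{th:class}]
\emph{The conditions of Lemma~\ref{lem:main}.} In both copies, each payoff is bounded in absolute value by its variance increment, which is at most $1$. This gives \eqref{eq:range}. For the forecaster, \eqref{eq:linear} gives $\sum_fp_t(f)z_t(f)=-\alpha u_t/2$, so \eqref{eq:blackwell} holds with $\eta=\alpha/2$.

For the monitor, $u_t$ is chosen so that $(1-u_t)r_t=u_tp_t'(0)$. Call this common value $w_t$. The terms containing $\alpha u_t$ contribute a nonpositive amount to the left-hand side of \eqref{eq:blackwell}. The remaining terms contribute
\[
w_t\Big(e_t-\frac12+\frac18\Big)+w_t\Big(\frac14-e_t+\frac18\Big)=0 .
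\]

\emph{Mistakes.} Let $U=\sumT u_t$ and $G=\log(6(K+1)/\delta)$. The conditional probabilities of a mistake sum to
\[
\bar M=\sumT\big(u_t|\yhat_t-y_t|+(1-u_t)e_t\big).
\]
Apply Lemma~\ref{lem:main} to both copies, drop the negative terms, and use the identity
\[
|f(x_t)-\ytil_t|\,(2e_t-1)=e_t-|f(x_t)-y_t| .
\]
With probability at least $1-2\delta/3$, for all $f$ and $T$,
\begin{align}
\sumT u_t\big(|\yhat_t-y_t|-|f(x_t)-y_t|\big)&\le\alpha U+256\,G/\alpha,\label{eq:c1}\\
\sumT(1-u_t)\big(e_t-|f(x_t)-y_t|\big)&\le2\alpha U+1024\,G,\label{eq:c2}\\
U&\le4\sumT u_te_t+2048\,G.\label{eq:c3}
\end{align}
The sum of \eqref{eq:c1} and \eqref{eq:c2} gives $\bar M\le L_T^\star+3\alpha U+O(G/\alpha)$. Since $e_t\le2|\yhat_t-y_t|$, inequality \eqref{eq:c3} gives $U\le8\bar M+2048\,G$. Therefore
\[
(1-24\alpha)\bar M\le L_T^\star+O(G/\alpha).
\]
By \eqref{eq:up}, with probability at least $1-\delta/3$ we have $M_T\le(1+\alpha)\bar M+G/\alpha$ for all $T$. For $\alpha\le1/50$ we have $(1+\alpha)/(1-24\alpha)\le1+50\alpha=1+\eps$. This proves the mistake bound.

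\emph{Requests.} We bound $q_t$ by the sum of the two sampling probabilities. All indices of the forecaster have the same variance increments, and hence the same level. By Lemma~\ref{lem:count}(b) applied to any one of them, the forecaster contributes $O(\eps^{-2}\Lambda\log T)$ to $Q_T$.

The monitor has $\beta=O(\Lambda)$, and its increments $a_t'(f)$ are of the form \eqref{eq:form} with $\omega_t=1-u_t$ and $m_t=\ytil_t$. By Lemma~\ref{lem:count}(c) for the experts and Lemma~\ref{lem:count}(b) for the index $0$, it contributes $O(\eld\,\Lambda\log T)$.
\end{proof}

\section{Details of Section~\ref{sec:lower} (Lower Bounds)}

We first relate the three complexity measures. Relations of this kind are studied by \citet{Hanneke24}, and we include a short proof.

\begin{lemma}\label{lem:size}
We have $d\le\eld$ and $K\le\sum_{i\le d}\binom{\eld}{i}\le(\eld+1)^d$.
\end{lemma}

\begin{proof}
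The instances along a path of a shattered tree satisfy \eqref{eq:eluder}, with $f_0$ realizing the path. Thus $d\le\eld$.

Next, split $\F$ recursively on instances where the current subset disagrees, until all subsets are singletons. The path to a leaf $\{f\}$ satisfies \eqref{eq:eluder} with $f_0=f$, so the depth is at most $\eld$. At each split, one of the two children has a strictly smaller Littlestone dimension than its parent. Designate one such child. A leaf is determined by the set of depths at which its path takes the designated child, and this set has at most $d$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use random sequences that are independent of the learner's randomization. The assumed guarantee then still holds with probability at least $1-\delta$, and a lower bound on the average of $N_T$ is attained by some fixed sequence. The guarantee also holds at each fixed time $t\le T$. Indeed, a prefix can be continued with the labels of its best expert, which leaves $L^\star$ unchanged and does not decrease the learner's loss.

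\medskip\noindent\emph{Step 1: a schedule of instances.}
Take $x^1,\ldots,x^{\eld}$ and $f_0,\ldots,f_{\eld}$ as in \eqref{eq:eluder}. The schedule consists of passes $k=0,\ldots,J-1$. Each pass shows a block of copies of $x^1$, then a block of copies of $x^2$, and so on. We need the following property.
\begin{quote}
$(\ast)$ Each block has length $n\ge n_\circ$. If it repeats $x^j$, then $f_j$ and $f_0$ disagree in at most $n/2$ rounds before the block.
\end{quote}
By \eqref{eq:eluder}, such disagreements occur only in earlier passes and only on instances $x^i$ with $i\ge j$.

If $T\ge(4^{\eld}n_\circ)^2$, give block $j$ of pass $k$ the length $n_\circ4^{k+\eld-j}$ and let $J=\lfloor\frac12\log_4T\rfloor+1$. There are at most $\frac13\cdot\frac43n<\frac n2$ earlier disagreements, and the total length is at most $n_\circ4^{\eld+J-1}\le T$. The number of blocks is $\Omega(\eld\log T)$.

If only $T\ge((2\eld+1)n_\circ)^2$, use the lengths $n_\circ(2\eld+1)^k$ and $J=\lfloor\frac12\log_{2\eld+1}T\rfloor+1$. All earlier passes together have at most $n/2$ rounds, and the total length is at most $n_\circ(2\eld+1)^J\le T$. The number of blocks is $\Omega(\eld\log(T)/\log(2\eld+1))$.

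In both cases any remaining rounds are filled arbitrarily.

\medskip\noindent\emph{Step 2: each block is a test.}
Under $\Prob_0$, the labels are independent and each differs from $f_0(x_t)$ with probability $\rho_0$. For a block $B$, let $\Prob_B$ be the same law with $\rho_0$ replaced by $\rho_1$ inside $B$. Let $N_B$ be the number of requests in $B$. Say that the learner \emph{deviates} in a round if it abstains or predicts $1-f_0(x_t)$, and let $Z$ be the number of deviations up to the end of $B$. Suppose that for some number $Z_0$,
\begin{equation}\label{eq:test}
\Prob_0(Z\le Z_0)\ge\tfrac12\qquad\text{and}\qquad\Prob_B(Z\le Z_0)\le3\delta .
\end{equation}
The learner's transcript consists of its random choices and the labels it requests. By the chain rule, the relative entropy between the laws of the transcript under $\Prob_0$ and $\Prob_B$ is $\kl(\rho_0,\rho_1)\,\E_0N_B$. By data processing, it is at least $\frac12\log\frac1{3\delta}-\log2$. Since $\delta\le1/144$, we obtain
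\begin{equation}\label{eq:perblock}
\E_0N_B\ge\frac{\log(1/\delta)}{4\,\kl(\rho_0,\rho_1)} .
\end{equation}
The law $\Prob_0$ does not depend on $B$, so these bounds add up over the blocks. We will use that $\kl(\frac12-\gamma,\frac12+\gamma)\le16\gamma^2$ for $0\le\gamma\le\frac14$.

\medskip\noindent\emph{Step 3: proof of (a).}
Take $\rho_0=\frac12-2h$ and $\rho_1=\frac12+2h$. Fix a block $B$ of length $n$ that repeats $x^j$ and ends in round $\tau$. For later use, we rely only on the weaker guarantee that
\begin{equation}\label{eq:weak}
\regret_\tau\le R':=R+hn/32
\end{equation}
with probability at least $1-\delta$. Let $Y$ be the learner's loss minus the loss of $f_0$ up to round $\tau$, so that $Y\le\regret_\tau$. The increments of $Y$ lie in $[-1,1]$ and vanish unless the learner deviates. Given the past and a deviating action, an increment has mean at least $h$ under $\Prob_0$, and at least $-4h$ under $\Prob_B$. Hoeffding's lemma, applied round by round, gives
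\[
\E_0\exp\big(h^2Z/2-hY\big)\le1\qquad\text{and}\qquad\E_B\exp\big(-5h^2Z-hY\big)\le1 .
\]
Set $Z_0=2R'/h+3/h^2$. The first inequality, Markov's inequality and \eqref{eq:weak} give $\Prob_0(Z\le Z_0)\ge\frac34-\delta\ge\frac12$.

Under $\Prob_B$, the second inequality gives $Y\ge-5hZ-\log(1/\delta)/h$ with probability at least $1-\delta$. By $(\ast)$, the difference $L_\tau(f_0)-L_\tau(f_j)$ is a sum of at most $3n/2$ independent signs, and its mean is at least $2hn$. By Hoeffding's inequality, it is at least $hn$ with probability at least $1-\exp(-h^2n/3)\ge1-\delta$. If both events occur and $Z\le Z_0$, then
\[
\regret_\tau-R'\ge hn-11R'-\frac{15+\log(1/\delta)}h\ge\frac{hn}2-11R-\frac{15+\log(1/\delta)}h>0 .
\]
The last step uses $n\ge16R\log(1/\delta)/h^2$, $h\le\frac18$ and $\log(1/\delta)\ge4$. By \eqref{eq:weak}, we conclude that $\Prob_B(Z\le Z_0)\le3\delta$. Now \eqref{eq:perblock} gives $\E_0N_B\ge\log(1/\delta)/(256h^2)$, and summing over the blocks proves (a).

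\medskip
For (b) it suffices to prove a separate lower bound for each of the three terms.

\medskip\noindent\emph{Step 4: the term $\eps^{-2}\log(1/\delta)\log T$.}
Use the second schedule of Step~1 with the single instance $x^1$. It has $\Omega(\log T)$ blocks, and a block of length $n$ ends in a round $\tau\le3n/2$. Put $h=64\eps\le\frac18$. The guarantee in (b) gives $M_\tau-L_\tau^\star\le R+\frac32\eps n\le R+hn/32$, which is \eqref{eq:weak} for a learner that never abstains. Step~3 then gives $\Omega(\eps^{-2}\log(1/\delta))$ requests per block.

\medskip\noindent\emph{Step 5: the term $\eld\log(1/\delta)\log T$.}
Use the full schedule with $\rho_0=0$, $\rho_1=\frac{15}{16}$ and $Z_0=R$. Under $\Prob_0$ we have $L^\star_\tau=0$ and every deviation is a mistake, so $\Prob_0(Z\le R)\ge1-\delta$.

Under $\Prob_B$, at least $7n/8$ labels of $B$ differ from $f_0$, except with probability $\exp(-n/128)\le\delta$. In that case $L_\tau(f_j)\le n/2+n/8$, and the guarantee allows at most $3n/4+R$ mistakes. On the event $Z\le R$, however, the learner makes at least $7n/8-R$ mistakes, which is more because $n>16R$. Thus \eqref{eq:test} holds. Since $\kl(0,\frac{15}{16})=\log16$, inequality \eqref{eq:perblock} gives $\Omega(\log(1/\delta))$ requests per block.

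\medskip\noindent\emph{Step 6: the term $d\,\eps^{-2}\log T$.}
Fix a shattered tree of depth $d$ and let $\gamma=32\eps$. We use phases $k=0,\ldots,\lfloor\frac12\log_{33}T\rfloor$ of lengths $d\,n_\circ33^k$. Their total length is at most $2dn_\circ\sqrt T\le T$, because $d\le\eld$. In a phase of length $n$, draw a fresh uniform $\sigma\in\{0,1\}^d$ and follow the corresponding path in the tree. The $j$-th node is shown $n/d$ times, with independent labels that equal $\sigma_j$ with probability $\frac12+\gamma$. Let $f_\sigma\in\F$ realize the path. Let $Z$ be the number of rounds of this phase in which the learner disagrees with $f_\sigma$, and let $\tau\le33n/32$ be the last round of the phase.

Condition on the paths of all phases. Given the past and the current prediction, the increments of $M_\tau-L_\tau(f_\sigma)$ have conditional means that sum to at least $2\gamma Z-2\gamma n/32$. The centered sum has variance at most $2n$, so it is at least $-8\sqrt n$ with probability at least $\frac{31}{32}$. With probability at least $1-\delta$, the guarantee gives $M_\tau-L_\tau(f_\sigma)\le2\eps n+R$. Hence, with probability at least $\frac{15}{16}$,
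\[
Z\le\frac n{16}+\frac{R+8\sqrt n}{64\eps}\le\frac n8,
\]
where we used $n\ge16R/\eps^2$. In particular, $\E Z\le n/4$.

Let $N^{(j)}$ be the number of requests at the $j$-th node of the phase. Everything that precedes these rounds, as well as the node itself, is independent of $\sigma_j$. Consider the two laws, for $\sigma_j=0$ and $\sigma_j=1$, of the instances and the transcript up to the end of these rounds. By the chain rule and Pinsker's inequality, averaged over the two directions, their total variation distance is at most $(8\gamma^2\E N^{(j)})^{1/2}$. Each prediction at this node therefore differs from $\sigma_j$ with probability at least $\frac12-\frac12(8\gamma^2\E N^{(j)})^{1/2}$. Averaging over $j$ and using concavity,
\[
\frac14\ge\frac{\E Z}n\ge\frac12-\frac12\Big(\frac{8\gamma^2}{d}\sum_{j=1}^d\E N^{(j)}\Big)^{1/2}.
\]
Thus each of the $\Omega(\log T)$ phases has at least $d/(32\gamma^2)$ requests in expectation.
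\end{proof}

\section{Details of Section~\ref{sec:ext} (Further Extensions)}

For random instances, the next lemma replaces Lemma~\ref{lem:count}(c).

\begin{lemma}\label{lem:iid}
Let $\F'\subseteq\F$ be a finite set of indices of Algorithm~\ref{alg:main} that satisfy \eqref{eq:form}. Suppose that $x_t\sim P$ is independent of the past, and that $\omega_t=\omega_t(x_t)$ for a function $\omega_t(\cdot)$ with values in $[0,1]$ that is determined by the past. Let $\Gamma=\min\{\theta/\alpha,\ \starn+1/\alpha\}$. With probability at least $1-\delta$,
\[
\sumT\max_{f\in\F'}2^{-k_t(f)}a_t(f)=O\big(\Gamma\beta\log^2T\big).
\]
\end{lemma}

\begin{proof}
Define $S_{t,k}\subseteq\F'$ and $D_k$ as in the proof of Lemma~\ref{lem:count}. The set $S_{t,k}$ is determined before $x_t$ is drawn. For $t\ge2$ let $\bar\omega_t(x)=\frac1{t-1}\sum_{s<t}\omega_s(x)$.

Apply \eqref{eq:down} with failure probability $\delta/(2I^2)$ to the sequence $1-\omega_s$ and, for each pair $f,g\in\F'$, to the sequence $\omega_s|f(x_s)-g(x_s)|$. There are at most $I^2$ such sequences. If $S_{t,k}\ne\emptyset$, then \eqref{eq:form} and Lemma~\ref{lem:count}(a) give $\sum_{s<t}(1-\omega_s)\le3n_k/\alpha$. We also have \eqref{eq:close} and $2\log(2I^2/\delta)\le n_k$. Thus, with probability at least $1-\delta/2$, for all $k\le\kappa$, all $2\le t\le T$ and all $f,g\in S_{t,k}$,
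\begin{equation}\label{eq:pop}
\int\bar\omega_t\,|f-g|\,dP\le\frac{13n_k}{t-1}\qquad\text{and}\qquad\int(1-\bar\omega_t)\,dP\le\frac{7n_k}{\alpha(t-1)} .
\end{equation}
On this event we bound $P(\mathrm{DIS}(S_{t,k}))$ in two ways.

First, adding the two inequalities gives $P(f\ne g)\le20n_k/(\alpha(t-1))$. This radius is at least $1/T$, so $P(\mathrm{DIS}(S_{t,k}))\le20\,\theta n_k/(\alpha(t-1))$.

Second, fix $g\in S_{t,k}$. The sets $\{f\ne g\}$ with $f\in S_{t,k}$ cover $\mathrm{DIS}(S_{t,k})$. In a minimal subcover, each set contains a point that lies in no other set of the subcover. The subcover therefore has at most $\starn$ sets. Let $H=\{\bar\omega_t\ge\frac12\}$. By \eqref{eq:pop}, each of these sets meets $H$ in probability at most $26n_k/(t-1)$, and the complement of $H$ has probability at most $14n_k/(\alpha(t-1))$.

Together, the two bounds give $P(\mathrm{DIS}(S_{t,k}))\le26\,\Gamma n_k/(t-1)$. Now apply \eqref{eq:up} with parameter $1$ to the indicators $\id[x_t\in\mathrm{DIS}(S_{t,k})]$, with failure probability $\delta/(2(\kappa+1))$ for each $k\le\kappa$. This gives
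\[
|D_k|\le2+52\,\Gamma n_k(1+\log T)+\log\frac{2(\kappa+1)}\delta .
\]
The last term is at most $\beta$. Substituting into \eqref{eq:reduce} and using $\omega_t\le1$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:vc}]
Predict arbitrarily in round $1$, and let epoch $j\ge0$ consist of the rounds $2^j+1,\ldots,2^{j+1}$. There are $O(\log T)$ epochs. Let $\delta'=\delta/(C\log T)$ for a large enough universal constant $C$.

At the start of epoch $j$, choose one representative from $\F$ for each labeling of $x_1,\ldots,x_{2^j}$ that $\F$ realizes. This uses no labels. By Sauer's lemma, the set $\F_j$ of representatives has at most $(T+1)^v$ elements. During the epoch, run the algorithm of Section~\ref{sec:abst} or Section~\ref{sec:class} on $\F_j$ with confidence parameter $\delta'$.

We claim that, with probability at least $1-\delta'$, every $f\in\F$ disagrees with its representative in $O(\Lambda')$ rounds of the epoch. Extend the i.i.d.\ sequence beyond $T$ if necessary, and condition on the first $2^{j+1}$ instances up to their order. Pairs of functions from $\F$ define at most $(2T+1)^{2v}$ disagreement sets on these instances. A set of size at least $n$ avoids the first half of a uniformly random ordering with probability at most $2^{-n}$. The claim follows from a union bound with $n=\lceil\log_2((2T+1)^{2v}/\delta')\rceil$.

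Given the claim, the bounds on $\regret_T$ and $M_T$ follow by summing the bounds of Theorems~\ref{th:abst} and~\ref{th:class} over the epochs.

For the requests, condition on the past at the start of an epoch and use Lemma~\ref{lem:iid} in place of Lemma~\ref{lem:count}(c). In (a) we have $\omega_t=1$ and may take $\alpha=1$, so $\Gamma\le\theta$ and $\beta=O(\Lambda'/h^2)$. In (b), the monitor has $\beta=O(\Lambda')$ and $\alpha=\eps/50$, and $\omega_t=1-u_t$ is a function of $x_t$ determined by $p_t$ and $p_t'$. Hence $\Gamma=O(\min\{\starn,\theta/\eps\}+1/\eps)$. By Lemma~\ref{lem:count}(b), the forecaster and the index $0$ add $O(\eps^{-2}\Lambda'\log T)$ per epoch. Summing over the epochs and passing from $Q_T$ to $N_T$ by \eqref{eq:up} completes the proof.
\end{proof}

\end{document}
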